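# On the Trade-off between Index Length and Order in Higher-Order Graph Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense order-$k$ graph transformer is weaker than the $k$-Weisfeiler-Lehman ($k$-WL) test, but reaches it once the nodes carry distinct indices. We ask how much order must be paid for indices that are too short to be distinct. Suppose that each of $n$ nodes receives $b$ random bits. For every $b$, we determine up to a polynomial the order needed to match a sparse transformer of fixed order and depth. It is $n^{\Theta(2^{-b})}$ for small $b$, and it becomes polylogarithmic at $b=\log\log n-\log\log\log n-O(1)$. We then show that $O(\log\log n)$ bits and polylogarithmic order suffice to identify *every* graph with high probability, and that this number of bits is optimal up to a constant factor. For $b=\Omega(\log n)$ we determine the order up to a constant factor. In combinatorial terms, this is a smoothed reconstruction theorem: any graph, randomly colored from a polylogarithmic palette, is determined by its induced subgraphs of polylogarithmic size.

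## 1 INTRODUCTION

Higher-order graph transformers apply attention to $k$-tuples of nodes. Dense attention does not tell a tuple which other tuples share a node with it. Zhou, Yu and Wang (2024) showed that the dense order-$k$ transformer $\mathcal A_k$ is therefore strictly weaker than $k$-WL. They gave two remedies: restrict attention to neighboring tuples, or give every node a distinct index. Their indices take $\log n$ bits per node, against $n$ bits for the identifiers of Kim et al. (2022).

They also showed that $\mathcal A_k$ grows stronger with $k$. Order and index length are thus two resources, and we ask for the exchange rate between them. We give every node $b$ independent random bits, which keeps the law of the output permutation invariant.

The two extremes are understood. With $2\log n+\omega(1)$ bits the indices are distinct with high probability, and order $2$ sees the whole graph. With no bits, $\mathcal A_k$ sees only the multiset of induced $k$-node subgraphs, and even order $0.99n$ does not identify all graphs (Nýdl, 1992). To our knowledge, the range in between has not been studied.

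**Our Work.** Table 1 summarizes the results.

- In Section 3, we prove two lower bounds on the order. Both apply already to reading off the degree sequence, which one layer of neighbor attention does without indices.
- In Section 4.1, we show that these bounds are polynomially tight, for every $b$, for matching neighbor attention of any fixed order and depth.
- In Section 4.2, we show that from $16\log\log n$ bits onward they are polynomially tight even for identifying all graphs.

*Table 1: Order required with $b$ random bits per node. Here $\varepsilon,\delta\in(0,1/2]$ are fixed.*

| Index length $b$ | To match fixed-depth neighbor attention | To identify all graphs |
|---|---|---|
| at most $(1-\varepsilon)\log\log n$ | $n^{\Theta(2^{-b})}$ | at least $n^{\Omega(2^{-b})}$ |
| $\log\log n$ to $16\log\log n$ | $(\log n)^{\Theta(1)}$ | $\Omega(\log n)$ |
| $16\log\log n$ to $\varepsilon\log n$ | $(\log n)^{\Theta(1)}$ | $(\log n)^{\Theta(1)}$ |
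| $\varepsilon\log n$ to $\log n-\log\log n$ | $\Theta(\log n-b)$ | $\Theta(\log n-b)$ |
| $\log n$ | $\Theta(\log\log n)$ | $\Theta(\log\log n)$ |
| $(1+\delta)\log n$ | $\Theta(\log(1/\delta))$ | $\Theta(\log(1/\delta))$ |

## 2 PRELIMINARIES AND BACKGROUND

Graphs are simple and undirected, logarithms are binary, and $n$ is sufficiently large. We write $N(v)$ for the neighborhood of $v$, and $N[U]$ for a set $U$ together with its neighbors.

**Decks.** A labeled graph $X=(G,\lambda)$ assigns a label $\lambda(v)$ to each node. Labels may repeat, and isomorphisms must preserve them. The *type* $\mathrm{tp}_X(\mathbf v)$ of a tuple records the labels, equalities and adjacencies of its entries. The *deck of order $k$* is the multiset of the types of all $n^k$ tuples. Equivalently, it lists the induced labeled subgraphs on at most $k$ nodes, with multiplicity. We write $X\equiv_kY$ if these decks agree. This implies $X\equiv_jY$ for $j\le k$.

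**Sparse attention.** Fix $m\ge2$ and $L\ge1$. Then $L$ layers of order-$m$ neighbor attention have the power of $L$ rounds of $m$-WL (Zhou et al., 2024, Theorem 4.2). The resulting color histogram determines the degree sequence, through the colors of the tuples $(v,\dots,v)$. It is in turn determined by the *counting sentences* of quantifier rank $m+L$, that is, by first-order sentences with quantifiers "there are at least $i$" (Cai et al., 1992). The same upper bound holds for local neighbor attention.

**Hanf locality.** We use the following theorem (Nurmonen, 1996; see Libkin, 2004, Chapter 8). For every $j$ there is a radius $\rho(j)\ge1$ such that two labeled graphs with the same multiset of rooted radius-$\rho(j)$ balls satisfy the same counting sentences of rank $j$.

## 3 THEORETICAL LIMITS OF SHORT INDICES

**Definition 3.1 (Randomly Indexed Transformer).** Label the nodes of $G$ by independent uniform indices in $\{0,1\}^b$, and call the result $X$. The model $\mathcal A_{k,b}$ is the dense order-$k$ transformer whose token $\mathbf v$ starts from an embedding of $\mathrm{tp}_X(\mathbf v)$, followed by sum pooling and an output MLP.

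For a graph invariant $T$, let $\kappa_T(n,b)$ be the least $k$ for which some $\mathcal A_{k,b}$ outputs $T(G)$ with probability at least $2/3$ on every $n$-node graph. Width, depth and weights may depend on $n$ and $b$.

We write $\kappa_{m,L}$ when $T$ is the histogram of $m$-WL after $L$ rounds, and $\kappa_{\rm iso}$ when $T$ is the isomorphism class. Thus $\kappa_{m,L}\le\kappa_{\rm iso}$. The next observation underlies the negative result of Zhou et al. and carries over to indexed graphs.

**Proposition 3.2.** *For fixed $n$, the functions computed by $\mathcal A_{k,b}$ are exactly the functions of the order-$k$ deck of $X$.*

Our bounds use three parameters:

$$
q=2^b,\qquad s=\frac nq+\frac{\log n}{\log(2+q/n)},\qquad \Lambda=n^{1/q}\log(2+s).
$$

With high probability, each index is shared by $O(1+s)$ nodes.

**Theorem 3.3.** *Suppose that*

$$
1\le k\le\max\Big\{n^{1/(14q)}-1,\ \tfrac12(\log s-3)\Big\}.
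$$

*Then there are two $n$-node graphs with different degree sequences whose randomly indexed decks of order $k$ are at total variation distance $o(1)$, uniformly in $b$ and $k$. Consequently,*

$$
\kappa_{m,L}=\Omega\big(\max\{n^{1/(14q)},\ \log(2+s)\}\big)=\Omega(\Lambda^{1/15}).
$$

The two terms have different causes. With few index values, the deck of a union of cliques has too little entropy to record the clique sizes. With many values, a group of $2^{k-1}$ nodes sharing one index can hide a parity. The proofs are in Appendix B.1.

## 4 EXPRESSIVE TRANSFORMERS WITH SHORT INDICES

The upper bounds below hold in a strong form. With high probability, the observed deck rules out every wrong graph under *every* assignment of indices. The proofs are in Appendix B.2.

### 4.1 Matching Sparse Attention

**Theorem 4.1.** *For every $j$ there is a constant $C$ such that the following holds for all $b\ge0$ and all $n$-node graphs $G$. With probability at least $1-2/n$, if $X\equiv_kY$ and $k\ge C\Lambda^C$, then the graph underlying $Y$ satisfies the same counting sentences of rank $j$ as $G$.*

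Together with Theorem 3.3, this gives constants $c,C>0$, depending only on $m$ and $L$, such that for all $b$,

$$
c\,\Lambda^{1/15}\le\kappa_{m,L}(n,b)\le C\Lambda^C .
$$

The proof considers the vector that counts the neighbors of a node with each index. These vectors can be interpolated by polynomials of low degree, so the deck can attach them to the nodes as new labels. Nodes with the same vector have almost the same neighborhood. This reduces an arbitrary graph to one of small maximum degree.

### 4.2 Identifying All Graphs

**Theorem 4.2.** *Let $b\ge16\log\log n$ and $h=\lceil(\log n)/b\rceil$. For every $n$-node graph $G$, with probability at least $1-4/n$, the indexed graph $X$ is determined up to isomorphism, among all labeled graphs, by its deck of order*

$$
O\big(h^6\log(2+s)\big).
$$

*The implied constant is absolute.*

In particular, $\lceil16\log\log n\rceil$ bits and order $O(\log^7n)$ suffice. Half of the bits reduce the degree as above. The other half let small connected patterns pin down enough nodes to cut the graph into small pieces.

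Randomness matters here. For even $n$, label the cycle $C_n$ and the two cycles $2C_{n/2}$ cyclically by the residues modulo $n/2$. Deleting both nodes with any one label leaves isomorphic labeled graphs, so the decks agree for all $k<n/2$. Random indices of the same length need only order $\Theta(\log\log n)$.

### 4.3 The Resulting Trade-off

**Corollary 4.3.**

1. *$\kappa_{m,L}$ is at most polylogarithmic if and only if $b\ge\log\log n-\log\log\log n-O(1)$.*
2. *Identifying all graphs at polylogarithmic order takes $\Theta(\log\log n)$ bits per node.*
3. *If $b\ge\varepsilon\log n$, then both $\kappa_{m,L}$ and $\kappa_{\rm iso}$ are $\Theta_\varepsilon(\log(2+s))$.*
4. *At a large fixed order $k$, either task takes $(1+2^{-\Theta(k)})\log n$ bits per node.*

These statements and Table 1 follow by substitution in the three theorems. For the last one, note that $s\to1/\delta$ when $b=\lceil(1+\delta)\log n\rceil$.

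## 5 CONCLUDING REMARKS

At constant order, random indices can replace sparse attention only if they are longer than $\log n$ bits. At polylogarithmic order, exponentially shorter indices already identify every graph. These results concern representation, and make no claim about width, running time or learnability.

Two gaps remain. We have not determined the exact exponents in the polynomial bounds. For $b<16\log\log n$, our upper bound covers every fixed depth but not complete identification. It would be interesting to know whether $\kappa_{\rm iso}\le\Lambda^{O(1)}$ holds there too.

### References

- R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- M. Anastos, M. Kwan, B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.
- C. Borgs, J. Chayes, J. Kahn, L. Lovász. Left and right convergence of graphs with bounded degree. *Random Struct. Algorithms*, 2013.
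- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- L. Cotta, C. Morris, B. Ribeiro. Reconstruction for powerful graph representations. NeurIPS, 2021.
- Y. Demidovich, Y. Panichkin, M. Zhukovskii. Reconstruction of graph colourings. arXiv:2308.01671, 2023.
- A. Farhadian. Almost every $n$-vertex graph is determined by its $3\log_2n$-vertex subgraphs. *Int. J. Found. Comput. Sci.*, 2020.
- *Graph reconstruction from the colours observed along a random walk.* arXiv:2612.09407, 2026.
- C. Groenland, T. Johnston, A. Scott, J. Tan. Reconstruction from smaller cards. arXiv:2103.13359, 2021.
- V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.
- J. Kim et al. Pure transformers are powerful graph learners. NeurIPS, 2022.
- L. Libkin. *Elements of Finite Model Theory.* Springer, 2004.
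- L. Lovász. *Large Networks and Graph Limits.* AMS, 2012.
- E. Mossel, N. Ross. Shotgun assembly of labeled graphs. arXiv:1504.07682, 2015.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- J. Nurmonen. On winning strategies with unary quantifiers. *J. Logic Comput.*, 1996.
- V. Nýdl. Finite undirected graphs which are not reconstructible from their large cardinality subgraphs. *Discrete Math.*, 1992.
- A. Scott. Reconstructing sequences. *Discrete Math.*, 1997.
- A. Wigderson, A. Yehudayoff. Population recovery and partial identification. FOCS, 2012.
- C. Zhou, R. Yu, Y. Wang. On the theoretical expressive power and the design space of higher-order graph transformers. AISTATS, 2024.

## A RELATED WORK

**Random Node Features.** Abboud et al. (2021) prove universality of message passing from random features that separate all nodes. Nerem et al. (2026) study finite palettes for message passing, and trade colors against independent trials. In both works the architecture can follow edges. Dense attention cannot, and we trade colors against order in a single trial.

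**Reconstruction from Small Subgraphs.** Cotta et al. (2021) connect decks with graph learning. Without colors, order $\sqrt{2n\log(2n)}$ determines the degree sequence (Groenland et al., 2021), and order $3\log n$ determines almost every graph (Farhadian, 2020).

Mossel and Ross (2015) assemble random graphs and randomly labeled lattices and trees from their neighborhoods. Demidovich et al. (2023) recover random colorings of particular host graphs from decks. A recent preprint (arXiv:2612.09407) recovers connected graphs from the colors seen by a random walk when the palette is much larger than $n^{4/3}$. In Theorem 4.2 the graph is arbitrary and unknown, and the palette can be polylogarithmic.

**Techniques.** We borrow several ideas.

- Complementing edges between classes by majority, and then using fresh randomness, follows the disparity graphs of Anastos et al. (2024). They perturb edges and study canonical labeling.
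- Locating nodes by unique local patterns is the overlap principle of Mossel and Ross.
- Lemma B.1 is a version of Prony's method.
- Lemma B.2 combines reduction modulo a prime, used for decks by Scott (1997), with halving as in Wigderson and Yehudayoff (2012).
- The lower bounds use the Prouhet–Tarry–Escott pigeonhole argument, the entropy method for random walks (Kaimanovich and Vershik, 1983), and even and odd subsets as in Cai et al. (1992).

## B PROOFS

### B.1 Proofs for Section 3

**Proof of Proposition 3.2.** A dense layer updates a token using only its own feature and the multiset of all features. By induction, the pooled output depends only on the deck.

Conversely, encode types by one-hot vectors and pass them through the residual connections. Sum pooling then returns the deck. There are finitely many decks, so the output MLP can realize any function of them. ∎

**Proof of Theorem 3.3.** We refer to indices as colors, and write $d_{\rm TV}$ for total variation distance.

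*First construction.* Suppose $k+1\le n^{1/(14q)}$. For a colored disjoint union of cliques, let $\Phi$ be the vector that counts, for each nonempty multiset of at most $k$ colors, the complete subgraphs with those colors. It is additive over components and determines the number of nodes.

It also determines the deck. Indeed, homomorphism counts from connected colored graphs on at most $k$ nodes are linear in $\Phi$. Counts from disconnected graphs are products of these. Homomorphism counts determine induced subgraph counts by Möbius inversion (Lovász, 2012, Section 5.2).

Put $A=\lfloor n^{1/6}\rfloor+1$. On graphs with at most $n$ nodes, $\Phi$ has at most $(k+1)^q$ coordinates, each in $[0,n^k]$. It therefore takes fewer than $2^A$ values, since

$$
2k(k+1)^q\log n\le2n^{1/7}\log n<A .
$$

Let $W$ consist of $M=\lfloor n/A^2\rfloor-1$ copies of $K_a$ for every $a\in[A]$. For $S\subseteq[A]$, let $G_S$ be $W$ with one more copy of $K_a$ for each $a\in S$. It has at most $n$ nodes. Let $\sigma$ and $\xi_a$ be the vectors $\Phi$ of independently colored copies of $W$ and $K_a$.

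The sum $\sigma+\xi_a$ has entropy at most $A$, and $M+1$ of its summands are independent copies of $\xi_a$. Mutual information is superadditive over independent variables, so by symmetry

$$
I(\xi_a;\sigma+\xi_a)\le A/M .
$$

The left side is the average, over values $v$ of $\xi_a$, of the relative entropy of $\sigma+v$ with respect to $\sigma+\xi_a$. By Pinsker's inequality, some value $v_a$ satisfies $d_{\rm TV}(\sigma+v_a,\sigma+\xi_a)\le\sqrt{A/M}$. Replacing the $\xi_a$ one at a time gives

$$
d_{\rm TV}\Big(\Phi(G_S),\ \sigma+\sum_{a\in S}v_a\Big)\le A\sqrt{A/M}=O(n^{-1/12}).
$$

Each of the $2^A$ sums $\sum_{a\in S}v_a$ is a value of $\Phi$, so two distinct sets $S,S'$ have the same sum. Then $G_S$ and $G_{S'}$ have equally many nodes and different degree sequences, and their decks are at distance $O(n^{-1/12})$. Padding both to $n$ nodes with isolated nodes preserves these properties.

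*Second construction.* Suppose $k\le(\log s-3)/2$, and put $r=2^{k-1}$, so that $32r^2\le s$. We may assume $q>\sqrt{\log n}$, since otherwise the first construction applies.

Take $k$ pairwise nonadjacent hubs. For every set $\tau$ of hubs, add $M=\lfloor n/(4r)\rfloor\ge1$ leaves whose neighborhood is exactly $\tau$. Form $G_0$ by adding one extra leaf for each $\tau$ of even size, and $G_1$ by doing so for each $\tau$ of odd size. Each has $r$ extra leaves. Pad both to $n$ nodes with isolated nodes. The degree sequences differ, because $G_0$ has one more isolated node.

Let the *planted* coloring give all extra leaves one common uniform color, and color the other nodes independently. Couple the planted colorings of $G_0$ and $G_1$ by making the same choices. Then their decks are equal. To see this, group the tuples by the set $J$ of hubs they contain. If $|J|=k$, the tuple contains no leaf. Otherwise fix a hub $i\notin J$. The map $\tau\mapsto\tau\triangle\{i\}$ matches the extra leaves of the two graphs and preserves colors and adjacency to $J$.

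It remains to compare planted and uniform colorings, say of $G_0$. The deck depends only on the colors of the hubs and padding nodes, and on the numbers $n_{a,\tau}$ of leaves with color $a$ and neighborhood $\tau$. On these data the likelihood ratio is

$$
\ell=\frac1q\sum_{a=1}^q\ \prod_{|\tau|\text{ even}}\frac{q\,n_{a,\tau}}{M+1}.
$$

Under the uniform coloring, different $\tau$ are independent. The expectation of $q^2n_{a,\tau}n_{a',\tau}/(M+1)^2$ is at most $1$ for $a\ne a'$, and at most $1+q/(M+1)$ for $a=a'$. Hence $\mathbb E\ell^2\le1+\eta$, where

$$
\eta=(1+4rq/n)^r/q .
$$

So planting changes the law of the deck by at most $\sqrt\eta/2$. The same holds for $G_1$, and the two uniformly colored decks are at distance at most $\sqrt\eta$.

If $n/q\ge s/2$, then $\eta\le e^{8r^2/s}/q\le2/q$. Otherwise $\log n/\log(2+q/n)>s/2>n/q$. In that case $q>n/\log n$ and

$$
(1+4rq/n)^r\le(2+q/n)^{s/8}\le n^{1/4}.
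$$

In both cases $\eta=o(1)$.

Finally, a model that is correct with probability $2/3$ on both graphs requires distance at least $1/3$. The bound in terms of $\Lambda$ follows from $\max\{x^{1/14},y\}\ge(xy)^{1/15}$. ∎

### B.2 Proofs for Section 4

#### B.2.1 Relabeling by Statistics

Fix $n$. A *statistic of cost $w$* is a rule of the form

$$
f_X(v)=\sum_{\mathbf u\in V^w}g(\mathrm{tp}_X(v,\mathbf u)),
$$

with $g$ real-valued. These rules form a vector space that contains the statistics of smaller cost. Costs add under multiplication. For a vector $F$ of statistics, $X^F$ denotes $X$ with the labels $(\lambda(v),F_X(v))$.

The *interpolation degree* of a finite set $P\subset\mathbb R^d$ is the least $j$ such that every function on $P$ agrees with a polynomial of degree at most $j$.

**Lemma B.1.** *Let $r,j,w\ge1$, and let $F$ have cost $w$. Suppose that every set $P_a=\{F_X(v):\lambda(v)=a\}$ has interpolation degree at most $j$. Then $X\equiv_{5rjw}Y$ implies $X^F\equiv_rY^F$.*

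*Proof.* The graphs $X$ and $Y$ use the same labels. Suppose that a node of $Y$ has label $a$ and $F$-value $y\notin P_a$. Choose an affine function $\ell$ that vanishes at $y$ and nowhere on $P_a$. Let $g$ interpolate $1/\ell$ on $P_a$ in degree at most $j$, and put $f=1-\ell g$. The sum

$$
\sum_{v:\lambda(v)=a}f(F(v))^2
$$

is $0$ on $X$ and at least $1$ on $Y$. But it is determined by the deck of order $1+2(j+1)w\le5jw$, a contradiction.

Thus every label of $Y^F$ occurs in $X^F$. By interpolation, for each new label there is a statistic of cost $jw$ that is its indicator in both graphs. To count the $r$-tuples of a given new type, multiply the indicator of the old type by $r$ such statistics and sum over all $r$-tuples. The result is determined by the deck of order $r(1+jw)$. ∎

**Lemma B.2.** *Let $P\subset\mathbb Z^d$ be finite and nonempty.*

1. *If its points are pairwise incongruent modulo a prime $p$, its interpolation degree is at most $(p-1)\log|P|$.*
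2. *If it lies within $\ell_1$-distance $R$ of an integer point, its interpolation degree is at most $2R$.*

*Proof.* (1) Otherwise some nonzero $\mu:P\to\mathbb R$ satisfies $\sum_x\mu(x)f(x)=0$ for all polynomials $f$ of that degree. The monomials take integer values, so we may choose $\mu$ integral with greatest common divisor $1$.

Start with the points at which $p\nmid\mu(x)$. While two or more remain, choose a coordinate $i$ that is not constant on them modulo $p$, and keep only the points with its least frequent occurring residue $a$. After at most $\log|P|$ steps, one point $x_0$ remains. Let $f$ be the product of the factors $1-(x_i-a)^{p-1}$ over all steps. Then $\sum_x\mu(x)f(x)\equiv\mu(x_0)\not\equiv0\pmod p$, a contradiction.

(2) Translate the center to $0$. For $y\in P$, put

$$
f_y(x)=\prod_i\ \prod_{t\in\mathbb Z,\ |t|\le|y_i|,\ t\ne y_i}(x_i-t).
$$

It has degree $2\|y\|_1$ and is nonzero at $y$. If $x\in P\setminus\{y\}$ and $\|x\|_1\le\|y\|_1$, then some $i$ has $x_i\ne y_i$ and $|x_i|\le|y_i|$, so $f_y(x)=0$. The matrix $(f_y(x))$ is therefore triangular and invertible. ∎

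#### B.2.2 Reduction to Small Degree

For a coloring $c:V\to[Q]$, let $x_v\in\mathbb Z^Q$ count the neighbors of $v$ of each color. For an integer $D\ge1$, call $c$ *$D$-good* if there is a prime $p\in(D,2D]$ such that, for all nodes $u$ and $v$,

$$
x_u\equiv x_v\pmod p\quad\Longrightarrow\quad|N(u)\setminus N(v)|<D .
$$

**Lemma B.3.** *Let $Q\ge2$. A uniform coloring is $D$-good with probability at least $1-1/n$ in each of these cases:*

1. *$D=\lceil6\log n/\log Q\rceil$ and $Q\ge D^2$;*
2. *$D=\lceil3\log n\rceil$ and $Q\ge2D$;*
3. *$D=Q\lceil n^{6/(Q-1)}\rceil$.*

*Moreover, with probability at least $1-1/n$, no $b$-bit index occurs more than $t=\lceil6s\rceil+3$ times.*

*Proof.* Choose $p$ by Bertrand's postulate. Suppose $|N(u)\setminus N(v)|\ge D$. Select $D$ nodes of this set and condition on all other colors. The congruence prescribes the color counts of the selected nodes modulo $p$, and hence exactly. By a union bound over $u$ and $v$, it suffices that every count vector has probability at most $n^{-3}$.

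This probability is at most $D!/Q^D\le(D/Q)^D$, which settles (1) and (2). In (3), write $D=Qa$. The balanced vector is the most likely one, and Stirling's bounds give

$$
\frac{(Qa)!}{a!^Q\,Q^{Qa}}\le\frac{e\sqrt{Qa}}{(2\pi a)^{Q/2}}\le a^{-(Q-1)/2}\le n^{-3}.
$$

For the last claim, some node shares its index with $t$ others with probability at most $n(en/(qt))^t$. Since $t\ge6n/q+3$, this is at most $n(2+q/n)^{-t}\le1/n$. ∎

Now let $X=(G,\lambda)$, and let $c$ be a coloring that is a function of the label. Let $y_v$ count the neighbors $u$ of $v$ with each possible value of $x_u$, and put $z_v=(x_v,y_v)$. Set $\varphi(z,z')=1$ if more than half of the ordered pairs $(u,v)$ with $z_u=z$ and $z_v=z'$ are adjacent in $G$. Otherwise set $\varphi(z,z')=0$.

Keep this symmetric function $\varphi$ fixed. For any labeled graph $Y$ using the labels of $X$, define $Y^\flat$ in three steps. Compute the vectors $z_v$ in $Y$, append them to the labels, and toggle the adjacency of distinct nodes $u,v$ whenever $\varphi(z_u,z_v)=1$. Toggling again recovers $Y$. Note that the edges of $X^\flat$ depend only on $G$ and $c$.

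**Lemma B.4.** *Suppose that $c$ is $D$-good and that no label of $X$ occurs more than $t$ times. Then $X^\flat$ has maximum degree at most $8D$. If $X\equiv_kY$ with $k\ge200rD^2\lceil\log2t\rceil$, then $X^\flat\equiv_rY^\flat$.*

*Proof.* If $x_u\equiv x_v\pmod p$, their entries differ by less than $D<p$, so $x_u=x_v$. By Lemma B.2(1), the vectors $x_v$ within a label class have interpolation degree at most $2D\lceil\log2t\rceil$.

If $x_u=x_v$, then $\|y_u-y_v\|_1\le|N(u)\triangle N(v)|\le2D$. By Lemma B.2(2), the vectors $y_v$ within a label class of $X^x$ have interpolation degree at most $4D$.

The statistic $x$ has cost $1$ on $X$, and $y$ has cost $1$ on $X^x$. Two applications of Lemma B.1 give $(X^x)^y\equiv_r(Y^x)^y$. The type of a tuple determines its type after toggling, so $X^\flat\equiv_rY^\flat$.

For the degree bound, fix a node $w$ with adjacency row $a_w$. Let $C=\{u:x_u=x_w\}$ and $K=\{u:z_u=z_w\}\subseteq C$, with average rows $a_C$ and $a_K$. Any two rows from $C$ are within $\ell_1$-distance $2D$. Hence $\|a_w-a_C\|_1\le2D$ and $\|a_C-a_K\|_1\le2D$.

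Let $\Pi$ average a vector over each $z$-class. It is an $\ell_1$-contraction. It fixes $a_C$, because $a_C(v)=|N(v)\cap C|/|C|$ is determined by $y_v$. Therefore

$$
\|a_w-\Pi a_K\|_1\le\|a_w-a_C\|_1+\|\Pi(a_C-a_K)\|_1\le4D .
$$

The entry $(\Pi a_K)(v)$ is the density that defines $\varphi(z_w,z_v)$. So each neighbor of $w$ in $X^\flat$ contributes at least $1/2$ to the left side. ∎

#### B.2.3 Matching Sparse Attention

**Proof of Theorem 4.1.** For $b=0$, order $n\le\Lambda$ determines the graph. For $b\ge1$, use the whole index as the coloring $c$.

If $q\ge\sqrt n$, case (1) of Lemma B.3 applies with $D\le12$. Otherwise $\log(2+s)\ge\frac12\log n$, and case (2) or (3) applies with $D=O(n^{12/q}\log n)$. So with probability at least $1-2/n$, Lemma B.4 applies with $D=O(\Lambda^{12})$ and $\log2t=O(\Lambda)$.

Put $\Delta=8D$, $\rho=\rho(j)$ and $r=(\Delta+2)^\rho$. For a suitable $C$, the hypothesis gives $X^\flat\equiv_rY^\flat$. Since $r\ge\Delta+2$, the graph $Y^\flat$ also has maximum degree at most $\Delta$. Thus all radius-$\rho$ balls in both graphs have at most $r$ nodes.

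Let $B$ be a rooted labeled graph on at most $r$ nodes, all within distance $\rho$ of the root. The deck gives the number of induced rooted copies of $B$. Each copy lies in the ball around its root. So this number is the number of balls isomorphic to $B$, plus a known linear combination of the numbers of larger balls. Downward induction shows that the two graphs have the same multiset of balls (compare Groenland et al., 2021).

By Hanf locality, $X^\flat$ and $Y^\flat$ satisfy the same counting sentences of rank $j$. One quantifier-free formula defines the original adjacency in both, so the same is true of the original graphs. ∎

To obtain the bound on $\kappa_{m,L}$, take $j=m+L$. The model outputs the histogram of any graph that has the observed deck.

#### B.2.4 Identifying All Graphs

**Lemma B.5.** *Let $R,\Delta\ge1$, and let $Z$ be a labeled graph of maximum degree at most $\Delta$ with two properties:*

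- *(P1) Every connected set $U$ with $|U|\le3R$ carries more than $|U|-R$ distinct labels.*
- *(P2) No two disjoint connected sets of size $R$ carry the same multiset of labels.*

*Then $Z$ is determined up to isomorphism by its deck of order $450R^2\Delta(\Delta+1)$.*

*Proof.* An *embedding* is an injection that preserves labels, adjacency and nonadjacency. Put $w=3R(\Delta+1)$. Call a node $a$ an *anchor* if there is a set $S_a\ni a$ of at most $w$ nodes such that every embedding of $Z[S_a]$ into $Z$ fixes $a$.

*Step 1: Deleting the anchors leaves components with fewer than $3R$ nodes.* Suppose that such a component contains a connected set $U_0$ of size $R$. Start from $U=U_0$ and work in $Z$. While $N[U]$ contains two distinct nodes with the same label that are not both in $U$, add both to $U$.

Each step keeps $U$ connected and adds at most two nodes. It also raises $|U|$ minus the number of labels on $U$ by at least one. By (P1), the process stops after fewer than $R$ steps, with $|U|<3R$. Put $S=N[U]$, so that $|S|\le w$. Every node of $S\setminus U$ now has a label that is unique in $S$.

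Let $\psi$ embed $Z[S]$ into $Z$. By (P2), $\psi(U_0)$ meets $U_0$, so $\psi(u)\in U$ for some $u\in U$. If $u'\in U$ is adjacent to such a node $u$, then $\psi(u')$ lies in $S$ and has the label of $u'$, so it lies in $U$. By connectedness, $\psi(U)\subseteq U$.

For $v\in S\setminus U$, the node $\psi(v)$ then lies in $S$ and has the label of $v$, so $\psi(v)=v$. Hence all nodes of $S\setminus U$ are anchors, and the component is contained in $U$.

*Step 2: Labeling the anchors.* For each anchor $a$, let $f_a(v)$ count the embeddings of $Z[S_a]$ into the graph at hand that send $a$ to $v$. Divide it by the total number of embeddings of $Z[S_a]$ into $Z$. This is a statistic of cost $w$, and on $Z$ it is the indicator of $a$. So on $Z$ the vector $F=(f_a)_a$ takes only the value $0$ and the unit vectors $e_a$. These have interpolation degree at most $1$.

Next, let $g_a(v)$ count the neighbors $u$ of $v$ with $F(u)=e_a$. On $Z^F$, the vector $g=(g_a)_a$ has cost $1$ and $\ell_1$-norm at most $\Delta$. Its values have interpolation degree at most $2\Delta$.

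Let $Y$ have the same deck as $Z$ of order $5w\cdot10\Delta\cdot3R=450R^2\Delta(\Delta+1)$. Two applications of Lemma B.1 give $(Z^F)^g\equiv_{3R}(Y^F)^g$.

*Step 3: Assembling the isomorphism.* In $Y$, exactly one node $a'$ has $F$-value $e_a$, and all remaining nodes have $F$-value $0$. By the deck of order $2$, the map $a\mapsto a'$ preserves labels, adjacency and nonadjacency.

The two subgraphs induced on $\{F=0\}$ have the same deck of order $3R$. By Step 1, neither contains a connected set of size $3R$. Counting connected induced subgraphs from largest to smallest shows that they have the same labeled components. An isomorphism between them preserves the labels $g_a$, and hence adjacency to the anchors. Together with $a\mapsto a'$, it gives $Z\cong Y$. ∎

**Proof of Theorem 4.2.** Let $c_1$ and $c_2$ be two disjoint blocks of $\lfloor b/2\rfloor$ index bits. Put

$$
Q=2^{\lfloor b/2\rfloor},\qquad R=D=\lceil6\log n/\log Q\rceil=O(h),\qquad\Delta=8D .
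$$

We have $Q\ge\frac12\log^8n$ and $D=o(\log n)$. Hence $\sqrt Q\ge500R\Delta^3$ for large $n$. Also $Q^{-R/2}\le n^{-3}$.

By Lemma B.3, with probability at least $1-2/n$ the coloring $c_1$ is $D$-good and no full index occurs more than $t=\lceil6s\rceil+3$ times. Form $X^\flat$ from $c_1$.

Condition on any $D$-good $c_1$. This fixes the edges of $X^\flat$, which has maximum degree at most $\Delta$, and leaves $c_2$ uniform. It suffices to verify (P1) and (P2) for $c_2$, since the labels refine it. A graph of maximum degree at most $\Delta$ has at most $n(e\Delta)^u$ connected sets of size $u$ (Borgs et al., 2013, Lemma 2.1).

If a set of size $u\le3R$ violates (P1), then in a fixed ordering at least $R$ of its nodes repeat an earlier color. So (P1) fails with probability at most

$$
\sum_{u\le3R}n(e\Delta)^u\,2^u\Big(\frac{3R}Q\Big)^R\le2n\Big(\frac{24e^3R\Delta^3}{Q}\Big)^R\le2nQ^{-R/2}\le\frac2{n^2}.
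$$

Similarly, (P2) fails with probability at most

$$
n^2(e\Delta)^{2R}(R/Q)^R\le n^2Q^{-R/2}\le\frac1n .
$$

All these requirements hold together with probability at least $1-4/n$. In that case, put $r=450R^2\Delta(\Delta+1)$ and

$$
k=200rD^2\lceil\log2t\rceil=O\big(h^6\log(2+s)\big).
$$

If $X\equiv_kY$, then $X^\flat\equiv_rY^\flat$ by Lemma B.4, and so $X^\flat\cong Y^\flat$ by Lemma B.5. Toggling back gives $X\cong Y$. ∎
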